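\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Info}{\mathrm{Info}}
\newcommand{\Siam}{\mathrm{Siam}}
\newcommand{\tz}{\tilde z}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Contrastive Learning and the Fisher Subspace:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning fits a representation to pairs of related, unlabeled samples. For Gaussian mixtures with a shared covariance, the main theorem of Bansal, Kavis and Sanghavi states that the linear maps minimizing the InfoNCE and SimSiam losses lie in the Fisher subspace and, under simple conditions, span it. We show that this theorem is false as stated, and we give a short proof of a corrected version. The InfoNCE inclusion is true, for every embedding dimension, and follows from one application of Jensen's inequality. The InfoNCE equality fails for a centered mixture of five spherical Gaussians in the plane, even with perfect augmentations. We identify the hypothesis that its original proof needs, and under that hypothesis we obtain the equality by completing a square. We also prove the equality for every centered mixture when the augmentations are sufficiently noisy, which the learner can arrange. Finally, the SimSiam statement holds exactly when the covariance preserves the span of the means, and it holds for all covariances once its norm constraint is whitened.
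\end{abstract}

\section{Introduction}

Contrastive methods train an encoder to give a sample and its augmentation similar embeddings. InfoNCE~\cite{oord} prevents collapse by comparing against unrelated samples, while SimSiam~\cite{simsiam} does without them. Bansal, Kavis and Sanghavi~\cite{bks} introduced a model in which one can ask exactly what these methods learn. The data come from a Gaussian mixture, the encoder is linear, and an augmentation is drawn from the sample's own component with probability $\delta$ and from the whole mixture otherwise. The benchmark is the Fisher subspace $S_F$, which linear discriminant analysis (LDA) finds using labels.

Write $S_\Info$ and $S_\Siam$ for the subspaces selected by the two losses. Their main result, \cite[Theorem 4.1]{bks}, consists of three assertions (the notation is defined in Sections~\ref{sec:setup}--\ref{sec:main}):
\begin{itemize}
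\item[(I)] $S_\Info\subseteq S_F$.
\item[(II)] $S_\Info=S_F$ when $\delta=1$.
\item[(III)] $S_\Siam\subseteq S_F$, with equality when the regularization weight obeys $0<\xi<\delta\lambda_{\min}/(1+\lambda_{\min})$.
\end{itemize}
Its proof combines a strict convexity lemma, a reflection of the optimal eigenvectors, and the Perron--Frobenius theorem.

We ask \textbf{how little is needed to reach these conclusions}. A proof of the whole statement is impossible, because \emph{(II) and (III) are false in general}. We therefore prove (I) at full strength, prove (II) and (III) under additional hypotheses, and show that those hypotheses cannot simply be removed. The simplification comes from evaluating the expectation over negatives in closed form. Doing so shows that the Gaussian noise adds an ordinary ridge penalty to the InfoNCE loss.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
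\item We prove (I) by a \textbf{single inequality}: projecting an encoder onto the Fisher subspace lowers its loss. The argument needs no reflection, eigendecomposition or rank relaxation, and so it applies to every embedding dimension.
\item We replace the Perron--Frobenius step in (II) by a \textbf{sum-of-squares identity}, which applies exactly when the inequality asserted in that step is true. We also show that, for every centered mixture, InfoNCE recovers $S_F$ after enough of the pairs are randomly re-paired.
\item We give a \textbf{counterexample} to (II). The same family works for each $\delta\in(0,1)$, which refutes the conjecture in \cite[Section 4.2]{bks}. For (III) we determine exactly the covariances for which it holds.
\end{enumerate}

\subsection{Related work}

\textbf{Contrastive learning for Gaussian data.}
The closest work is \cite{bks}, and we know of no other proof or earlier correction of its theorem. We keep three of its ideas: whitening, the variable $B=AA^T$, and differentiating along a missing direction, where the Gaussian noise drops out. None of its results is assumed. Baptista, Stuart and Tran~\cite{baptista} solve several contrastive problems explicitly for jointly Gaussian data. Our use of Jensen's inequality is the classical Rao--Blackwell argument. Arora et al.~\cite{arora} use it in contrastive learning to pass from samples to class means.

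\medskip\noindent\textbf{InfoNCE as a coupling.}
Shi et al.~\cite{shi} and Chen et al.~\cite{chen} view the InfoNCE softmax as a transport plan with only one prescribed marginal. The freedom of the other marginal is what breaks (II). When the two marginals agree, we use the standard Dirichlet form identity for a stationary Markov chain.

\medskip\noindent\textbf{Collapse and spectral descriptions.}
Jing et al.~\cite{jing} show that strong augmentations cause dimensional collapse in linear models. Fang et al.~\cite{fang} and Nguyen et al.~\cite{nguyen} show that rare classes can merge when the features are free apart from a norm bound. Our counterexample also uses rare classes, but its encoder is linear, has no norm bound, and keeps all the class means distinct. The reduction of a linear self-supervised loss to an eigenvalue problem, which we use for SimSiam, is standard; see Ji et al.~\cite{ji}.

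\section{Problem setup}\label{sec:setup}

The model is that of \cite{bks}. An encoder is a map $x\mapsto A^Tx$ with $A\in\R^{d\times r}$, and the subspace it selects is the column space $\Col(A)$. We write $\langle X,Y\rangle=\tr(X^TY)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms.

\begin{definition}[Mixture]
Fix weights $w_1,\dots,w_K>0$ summing to one, means $\mu_k\in\R^d$ that are not all zero, and $\Sigma\succ0$. To draw $x\sim F$, pick a label $z$ with $\Pr(z=k)=w_k$ and then draw $x\sim\mathcal N(\mu_z,\Sigma)$. The mixture is \emph{centered} if $\bar\mu=\sum_kw_k\mu_k$ is zero.
\end{definition}

\begin{definition}[Augmentation]
A pair $(x,\hat x)$ with \emph{bias} $\delta\in[0,1]$ is generated as follows. With probability $\delta$, the two points share one random label and are independent given that label. Otherwise they are independent draws from $F$.
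\end{definition}

With $M=\sum_kw_k\mu_k\mu_k^T$, the second moments are
\begin{equation}\label{eq:moments}
\E[xx^T]=\Sigma+M,\qquad C:=\E[x\hat x^T]=\delta M+(1-\delta)\bar\mu\bar\mu^T .
\end{equation}

\section{Fisher subspace}

\begin{definition}[Fisher subspace]
Let $V=\Span\{\mu_1,\dots,\mu_K\}$. The \emph{Fisher subspace} is $S_F=\Sigma^{-1}V$.
\end{definition}

Throughout, $m=\dim S_F\le K$ and $P$ is the orthogonal projection onto $V$. The nonzero eigenvalues of $\Sigma^{-1/2}M\Sigma^{-1/2}$ are $\lambda_1,\dots,\lambda_m$, and $\lambda_{\min}$ is the least of them.

\subsection{Two simple examples}\label{sec:examples}

\textbf{Five Gaussians on a parabola.} Take $d=2$, $\Sigma=I$ and parameters $N,t>0$. Index the components by $s\in\{-2,-1,0,1,2\}$ and put
\begin{equation}\label{eq:parabola}
w_s\propto N^{-|s|},\qquad \mu_s=t\,(s,\;s^2-c),\qquad c=\sum\nolimits_sw_ss^2 .
\end{equation}
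This mixture is centered and has $S_F=\R^2$.

\medskip\noindent\textbf{Tilted pancakes.} Take two equally likely components with means $\pm(1,1)$ and $\Sigma=\diag(1,2)$. Here $\lambda_{\min}=3/2$, and $S_F$ is the line through $(1,\frac12)$, which differs from $V$.

\section{Contrastive learning for Gaussian mixtures}\label{sec:main}

\subsection{Optimization objective}

Let $\tilde x\sim F$ be independent of $x$. The InfoNCE and simplified SimSiam losses of \cite{bks} are
\begin{align*}
\mathcal L_\Info(A)&=-\E[x^TAA^T\hat x]+\E_x\log\E_{\tilde x}\exp(x^TAA^T\tilde x),\\
\mathcal L_\Siam(A)&=-\E[x^TAA^T\hat x]+\xi\,\E\|A^Tx\|^2,\qquad \xi>0 .
\end{align*}
The first is minimized over all of $\R^{d\times r}$. In \cite{bks} the second is minimized under the \emph{Euclidean constraint} $\|A\|_2\le1$. We also consider the \emph{whitened constraint} $\|\Sigma^{1/2}A\|_2\le1$. Minimizers exist in each case (Appendix~\ref{app:lemmas}). We let $A_\Info$ and $A_\Siam$ be arbitrary minimizers, with column spaces $S_\Info$ and $S_\Siam$.

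InfoNCE reweights each negative $\tilde x$ by $\exp(x^TAA^T\tilde x)$. Since the covariance is shared, the label $\tz$ of a negative drawn with this reweighting has law
\begin{equation}\label{eq:softmax}
\Pr(\tz=k\mid z,x)=p_k(AA^Tx),\qquad p_k(y)=\frac{w_ke^{\mu_k^Ty}}{\sum_jw_je^{\mu_j^Ty}} .
\end{equation}

\begin{definition}[Balance and symmetry]
An encoder is \emph{balanced} if $\Pr(\tz=k)=w_k$ for all $k$. A mixture is \emph{symmetric} if its weights are equal, its means are distinct, and some group of orthogonal matrices permutes the vectors $\Sigma^{-1/2}\mu_k$ transitively.
\end{definition}

For example, an equally weighted mixture is symmetric if its whitened means are the vertices of a regular simplex or a rectangular box centered at the origin.

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
For every mixture, every bias $\delta$ and every $r\ge1$, the following hold.
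\begin{itemize}
\item \textbf{InfoNCE.} $S_\Info\subseteq S_F$. If $r\ge m$, then $S_\Info=S_F$ in each of two cases.
\begin{enumerate}
\item[(a)] $\delta=1$, the affine hull of the means contains the origin, and $A_\Info$ is balanced. Balance is automatic if the mixture is symmetric.
\item[(b)] The mixture is centered and $0<\delta<\delta_0$, where
\[
\delta_0=\frac{16\gamma}{\rho^3\,\E\|\Sigma^{-1/2}x\|^3},\qquad
\gamma=\min_i\frac{\lambda_i}{(1+\lambda_i)^2},\qquad
\rho=\max_k\|\Sigma^{-1/2}\mu_k\| .
\]
\end{enumerate}
\item \textbf{SimSiam.} Suppose that the constraint is whitened, or that it is Euclidean and $\Sigma V=V$. Then $S_\Siam\subseteq S_F$. If $r\ge m$ and $\xi<\delta\lambda_{\min}/(1+\lambda_{\min})$, then $S_\Siam=S_F$.
\end{itemize}
\end{theorem}

\begin{remark}
Case (b) preserves the central message of \cite{bks}, that pairs can replace labels. Given pairs of any bias $\delta>0$, keep $\hat x$ with probability $\theta$ and otherwise replace it by a fresh sample. The new pairs have bias $\theta\delta$. So for \emph{every} centered mixture and all small enough $\theta>0$, InfoNCE on the new pairs returns exactly $S_F$. Also, $\delta_0\to\infty$ when the means are scaled towards zero, so (b) covers $\delta=1$ for weakly separated mixtures.
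\end{remark}

Appendices~\ref{app:info} and~\ref{app:siam} contain the proof. After whitening, and with $B=AA^T$, the InfoNCE inclusion is the inequality
\[
\mathcal L_\Info(A)\ \ge\ \mathcal L_\Info(PA)+\tfrac12\|B-PBP\|_F^2 .
\]
Case (a) is the observation that adding a missing Fisher direction $v$ changes the loss at the rate
\[
-\tfrac12\,\E\big(v^T\mu_z-v^T\mu_{\tz}\big)^2<0 .
\]

\noindent\textbf{Technical difficulties.}
Each hypothesis that we add to (II) and (III) corresponds to a step in the original proof.

First, \cite[Appendix B.2]{bks} uses that the means sum to zero, although the theorem does not say so. Our condition on the affine hull covers both that assumption and centering.

Second, the same appendix bounds the quadratic form of a positive matrix by its Perron eigenvalue. That matrix need not be symmetric, so the bound does not follow. In our notation, the step asserts that $\E[a_za_{\tz}]\le\E[a_z^2]$ for every $a\in\R^K$. For $a=\mathbf 1+\varepsilon e_k$ we have
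\[
\E[a_za_{\tz}]-\E[a_z^2]=\varepsilon\big(\Pr(\tz=k)-w_k\big)+O(\varepsilon^2).
\]
Since $\varepsilon$ can have either sign, the assertion forces balance. Conversely, balance implies the assertion by \eqref{eq:square} below.

Third, \cite[Appendix D]{bks} perturbs the encoder in whitened coordinates, and such perturbations need not respect the Euclidean constraint.

\section{Counterexamples}

The first of these gaps is easy to exhibit. If $K=1$, $\Sigma=I$ and $\mu_1\ne0$, then $\mathcal L_\Info(A)=\frac12\E\|AA^Tx\|^2$, so $S_\Info=\{0\}\ne S_F$. The other two persist for centered mixtures.

\begin{theorem}\label{thm:counter}
Assertions (II) and (III) fail in the following ways.
\begin{itemize}
\item \textbf{InfoNCE.} For every $\delta\in(0,1]$ there are $N$ and $t$ such that the mixture \eqref{eq:parabola} has $S_\Info=\Span\{e_1\}\ne\R^2=S_F$, for every $r\ge1$.
\item \textbf{SimSiam.} Under the Euclidean constraint, let $r\ge m$ and $0<\xi<\delta\lambda_{\min}/(1+\lambda_{\min})$. If $\Sigma V\ne V$, then $S_\Siam\not\subseteq S_F$.
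\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. On the parabola, samples from the components $s=\pm1$ draw a constant fraction of their reweighted negatives from the rare components $s=\pm2$. Turning on the second coordinate then raises the scores of the negatives by more than it raises the scores of the true partners.

For the tilted pancakes, take $\delta=1$ and $\xi=\frac12$, which is below the threshold $\frac35$. Then $\mathcal L_\Siam(A)=\tr(A^TQA)$ with $Q=\frac12\left(\begin{smallmatrix}0&-1\\-1&1\end{smallmatrix}\right)$. So $S_\Siam$ is the line through the negative eigenvector $(1,\frac{\sqrt5-1}2)$, whereas $S_F$ is the line through $(1,\frac12)$.

\section{Conclusion and limitations}

A linear InfoNCE minimizer never uses a direction outside the Fisher subspace, and Jensen's inequality is enough to see why. It can, however, omit a direction inside that subspace, so \cite[Theorem 4.1]{bks} has to be amended. Our amendment for SimSiam is necessary and sufficient. Our conditions for the InfoNCE equality are only sufficient, and balance is in general a property of the minimizer rather than an explicit condition on the parameters. We leave open a description of all mixtures for which equality holds at $\delta=1$. As in \cite{bks}, the results concern population losses and linear encoders.

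\appendix
\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Additional Lemmas}\label{app:lemmas}

Replacing $x$ by $\Sigma^{-1/2}x$ and $A$ by $\Sigma^{1/2}A$ preserves both losses and the law \eqref{eq:softmax}. The map $\Sigma^{1/2}$ carries $S_F$ to the span of the new means, and the whitened constraint becomes the Euclidean one. So for InfoNCE, and for SimSiam with the whitened constraint, we may assume that $\Sigma=I$ and $S_F=V$. We then write $x=\mu_z+g$, where $g\sim\mathcal N(0,I)$ is independent of $z$.

\begin{lemma}\label{lem:closed}
Let $\Sigma=I$ and $\psi(y)=\log\sum_kw_ke^{\mu_k^Ty}$. Then $\mathcal L_\Info(A)=L(AA^T)$, where
\begin{equation}\label{eq:closed}
L(B)=-\langle C,B\rangle+\tfrac12\|B\|_F^2+\tfrac12\E\|B\mu_z\|^2+\E\,\psi(Bx).
\end{equation}
The function $L$ is $1$-strongly convex, with gradient
\begin{equation}\label{eq:grad}
G(B)=\E\big[(Bx+\nabla\psi(Bx))\,x^T\big]-C .
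\end{equation}
\end{lemma}

\begin{proof}
The Gaussian moment generating function gives $\log\E_{\tilde x}e^{y^T\tilde x}=\frac12\|y\|^2+\psi(y)$. Put $y=Bx$ and use $\E\|Bx\|^2=\|B\|_F^2+\E\|B\mu_z\|^2$ to obtain \eqref{eq:closed}. The gradient and Hessian of $\psi$ at $y$ are the mean and covariance of $\mu_k$ under $k\sim p(y)$. Hence $\psi$ is convex, and so is $L(B)-\frac12\|B\|_F^2$. Also $\nabla\psi$ is bounded, so we may differentiate under the expectation.
\end{proof}

By \eqref{eq:softmax}, when $B=AA^T$ we may replace $\nabla\psi(Bx)$ by $\mu_{\tz}$ in \eqref{eq:grad}. Strong convexity gives $L(AA^T)\to\infty$ as $\|A\|_2\to\infty$, so $A_\Info$ exists. The minimizer $A_\Siam$ exists by compactness.

\begin{lemma}\label{lem:trace}
Let $Q$ be a symmetric matrix and $U$ a subspace such that $QU\subseteq U$ and $Q$ is positive definite on $U^\perp$. Then every minimizer of $\tr(A^TQA)$ over $\|A\|_2\le1$ has $\Col(A)\subseteq U$. If also $Q$ is negative definite on $U$ and $r\ge\dim U$, then $\Col(A)=U$.
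\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $U$. The objective at $A$ is the sum of its values at $\Pi A$ and at $(I-\Pi)A$, and the second value is positive unless $A=\Pi A$. Since $\Pi A$ is feasible, the first claim follows. A minimizer therefore has $0\preceq AA^T\preceq\Pi$. If $Q$ is negative definite on $U$, then $\langle Q,AA^T\rangle>\langle Q,\Pi\rangle$ unless $AA^T=\Pi$, and $AA^T=\Pi$ is feasible when $r\ge\dim U$.
\end{proof}

\section{Proof for InfoNCE Loss}\label{app:info}

We assume $\Sigma=I$ throughout this section.

\subsection{The column space lies in the Fisher subspace}

\begin{proof}
Let $B=AA^T$, so that $(PA)(PA)^T=PBP$. We compare the four terms of \eqref{eq:closed} at $B$ and at $PBP$. Since $C=PCP$ and $P\mu_z=\mu_z$,
\[
\langle C,B\rangle=\langle C,PBP\rangle,\qquad
\|B\|_F^2=\|PBP\|_F^2+\|B-PBP\|_F^2,\qquad
\|B\mu_z\|\ge\|PBP\mu_z\| .
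\]
The vector $x-Px=(I-P)g$ has mean zero and is independent of $Px$. Jensen's inequality and the identity $\psi(y)=\psi(Py)$ therefore give
\[
\E\,\psi(Bx)\ \ge\ \E\,\psi(BPx)=\E\,\psi(PBPx).
\]
Adding up, $\mathcal L_\Info(A)\ge\mathcal L_\Info(PA)+\frac12\|B-PBP\|_F^2$. So a minimizer has $B=PBP$, and $\Col(A)=\Col(B)\subseteq V$.
\end{proof}

\subsection{The column space equals the Fisher subspace}

By strong convexity, $L$ has a unique minimizer $B_*$ among positive semidefinite matrices. The inclusion for $r=d$ shows that $B_*$ has rank at most $m$. Hence for $r\ge m$ every minimizer satisfies $AA^T=B_*$, and it remains to show that $B_*v\ne0$ for each nonzero $v\in V$.

\begin{proof}[Proof in case (a)]
Suppose that $B_*v=0$, and put $a_k=v^T\mu_k$. The Gaussian $v^Tg$ is uncorrelated with $B_*g$, so it is independent of $(z,\tz)$. As $C=M$ and $\tz$ has the same law as $z$, equation \eqref{eq:grad} gives
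\begin{equation}\label{eq:square}
v^TG(B_*)v=\E[a_za_{\tz}]-\E[a_z^2]=-\tfrac12\,\E(a_z-a_{\tz})^2 .
\end{equation}
The left side is nonnegative, because $B_*+\varepsilon vv^T\succeq0$ for $\varepsilon>0$. Every pair of labels has positive probability, so all the $a_k$ are equal. An affine combination of the means is zero, so their common value is zero. Thus $v\perp V$, which forces $v=0$.

It remains to check balance for a symmetric mixture. Let $O$ be an orthogonal matrix that permutes the means, with $O\mu_j=\mu_k$. Then $L(O^TBO)=L(B)$, so $O^TB_*O=B_*$ by uniqueness, and hence $p_k(B_*Ox)=p_j(B_*x)$. Since $Ox\sim F$, taking expectations gives $\Pr(\tz=k)=\Pr(\tz=j)$.
\end{proof}

\begin{proof}[Proof in case (b)]
We compare $B_*$ with $B_0=\delta M(I+M)^{-2}$, which solves the linearized optimality equation. Note that $B_0\succeq\delta\gamma P$ and $\|B_0\|_2\le\delta/4$.

The third derivative of $\psi$ is the third central moment of a random vector of length at most $\rho$, so its norm is at most $2\rho^3$. Centering gives $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=M$. By Taylor's theorem,
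\[
\|y+\nabla\psi(y)-(I+M)y\|\le\rho^3\|y\|^2 .
\]
By \eqref{eq:moments}, $\E[(I+M)B_0xx^T]=\delta M=C$. Substituting $y=B_0x$ in \eqref{eq:grad} therefore gives
\[
\|G(B_0)\|_F\le\rho^3(\delta/4)^2\,\E\|x\|^3<\delta\gamma .
\]
Strong convexity and the optimality condition $\langle G(B_*),B_0-B_*\rangle\ge0$ yield
\[
\|B_0-B_*\|_F^2\le\langle G(B_0)-G(B_*),B_0-B_*\rangle\le\|G(B_0)\|_F\,\|B_0-B_*\|_F .
\]
So $\|B_0-B_*\|_F<\delta\gamma$, and $B_*$ is positive definite on $V$.
\end{proof}

\section{Proof for SimSiam Loss}\label{app:siam}

\begin{proof}
For any $\Sigma$, equation \eqref{eq:moments} gives $\mathcal L_\Siam(A)=\tr(A^TQA)$ with $Q=\xi(\Sigma+M)-C$. This matrix has two properties.
\begin{enumerate}
\item[(i)] It is positive definite on $V^\perp$, where $v^TQv=\xi\,v^T\Sigma v$.
\item[(ii)] If $\xi<\delta\lambda_{\min}/(1+\lambda_{\min})$, it is negative definite on $S_F$. Indeed, for nonzero $v\in S_F$ the vector $\Sigma^{1/2}v$ lies in the range of $\Sigma^{-1/2}M\Sigma^{-1/2}$, so $v^TMv\ge\lambda_{\min}v^T\Sigma v$. Since $C\succeq\delta M$ and $\xi<\delta$,
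\[
v^TQv\le\big(\xi-(\delta-\xi)\lambda_{\min}\big)\,v^T\Sigma v<0 .
\]
\end{enumerate}
If $\Sigma V=V$, then $S_F=V$ and $QV\subseteq V$, so Lemma~\ref{lem:trace} with $U=V$ proves both claims for the Euclidean constraint. The whitened constraint reduces to the special case $\Sigma=I$.
\end{proof}

\section{Proof of the Counterexamples}\label{app:counter}

\subsection{InfoNCE can omit a Fisher direction}

\begin{proof}
Fix $\delta\in(0,1]$ and consider the mixture \eqref{eq:parabola}. It suffices to find $b>0$ such that $B=(b/t^2)e_1e_1^T$ has
\begin{equation}\label{eq:kkt}
G(B)=\diag(0,\kappa)\quad\text{with }\kappa>0 .
\end{equation}
Then every $B'\succeq0$ has $\langle G(B),B'-B\rangle=\kappa B'_{22}\ge0$. By strong convexity, $B$ is the unique positive semidefinite minimizer of $L$. It has rank one, so $S_\Info=\Span\{e_1\}$ for every $r\ge1$.

\medskip\noindent\textbf{The gradient.}
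Put $y=x_1/t=z+g_1/t$. At this $B$, the law \eqref{eq:softmax} reads $\Pr(\tz=s\mid z,x)\propto N^{-|s|}e^{bsy}$. Negating $(z,g_1,\tz)$ preserves the joint law, negates the first coordinates of $x$, $Bx$, $\mu_z$ and $\mu_{\tz}$, and fixes their second coordinates. So $G(B)$ is diagonal, and \eqref{eq:grad} gives $G(B)=t^2\diag(D_1,D_2)$ with
\begin{align*}
D_1&=\E[y\tz]-\delta\,\E[z^2]+bt^{-2}\,\E[y^2],\\
D_2&=\E[(z^2-c)(\tz^2-c)]-\delta\,\E[(z^2-c)^2].
\end{align*}
Take $N>4/\delta$ and write $e^b=Nu$, with $u$ in the interval $J=[\delta/4,2]$. Then $b>0$, and $D_1,D_2$ are continuous functions of $u$.

\medskip\noindent\textbf{Large separation.}
Fix $N$ and let $t\to\infty$. The probabilities of $\tz$ are Lipschitz in $y$, uniformly for $u\in J$, and $\E|y-z|\le1/t$. Hence $D_1$ and $D_2$ converge uniformly on $J$ to
\[
d_1=\E[z\tz]-\delta\,\E[z^2],\qquad
d_2=\E[(z^2-c)(\tz^2-c)]-\delta\,\E[(z^2-c)^2],
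\]
where now $\Pr(\tz=s\mid z)\propto N^{-|s|}(Nu)^{sz}$.

\medskip\noindent\textbf{Rare outer components.}
As $N\to\infty$, we have $Nw_{\pm1}\to1$, $w_{\pm2}=O(N^{-2})$ and $c=O(N^{-1})$. We split $d_1$ and $d_2$ according to the value of $z$.
\begin{itemize}
\item The values $z=\pm2$ contribute $O(N^{-2})$ to both.
\item Given $z=0$, the label $\tz$ has law $w$. This case contributes $0$ to $d_1$ and $-\delta w_0c^2=O(N^{-2})$ to $d_2$.
\item Given $z=1$, the probabilities of $\tz=-2,\dots,2$ are proportional to $(N^{-4}u^{-2},\,N^{-2}u^{-1},\,1,\,u,\,u^2)$. The case $z=-1$ is the mirror image and contributes the same amounts.
\end{itemize}
Therefore, uniformly on $J$,
\[
\frac N2\,d_1\to f_1(u)=\frac{u+2u^2}{1+u+u^2}-\delta,\qquad
\frac N2\,d_2\to f_2(u)=\frac{u+4u^2}{1+u+u^2}-\delta .
\]

\noindent\textbf{Choice of parameters.}
We have $f_1(\delta/4)<\frac38\delta-\delta<0$ and $f_1(2)=\frac{10}7-\delta>0$, while $f_2>f_1$ on the compact interval $J$. Choose $N$ large and then $t$ large, so that $D_1$ changes sign on $J$ and $D_2>D_1$ throughout $J$. At a zero of $D_1$ we have $D_2>0$, which is \eqref{eq:kkt}.
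\end{proof}

\subsection{SimSiam can leave the Fisher subspace}

\begin{proof}
By (i) and (ii) of Appendix~\ref{app:siam}, $Q$ is positive definite on a subspace of dimension $d-m$ and negative definite on one of dimension $m$. It therefore has $d-m$ positive and $m$ negative eigenvalues. Let $U$ be the span of the eigenvectors with negative eigenvalues. Lemma~\ref{lem:trace} gives $S_\Siam=U$.

Suppose that $U\subseteq S_F$. Comparing dimensions gives $U=S_F$, so $S_F=QS_F$. Each of $\Sigma$, $M$ and $C$ maps $S_F$ into $V$, so $S_F=QS_F\subseteq V$. Comparing dimensions again gives $\Sigma^{-1}V=V$, contrary to the hypothesis.
\end{proof}

\end{document}
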